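# Mixed and Costly: Sharp Bounds on the Gap of Strong Stackelberg Commitments with Random Leader Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *gap* of a Strong Stackelberg Equilibrium is the payoff the leader loses if the follower switches to her least favourable best reply. Bulinski, White and Nguyen showed that, for fixed follower payoffs and independent leader payoffs uniform on $[-W,W]$, the equilibrium is impure with gap at most $\Delta$ with probability $O(\Delta/W)$. The constant in their proof can be exponential in the size of the game. We prove that if the leader has at least $50$ actions and $\Delta\le W$, the supremum of this probability over all finite followers is exactly $\Delta/(2W)$. For sufficiently many leader actions we determine the supremum for every $\Delta$. For $\Delta\le W$, the bound $\Delta/(2W)$ survives conditioning on impurity, up to a factor that tends to $1$ as the number of leader actions grows. Finally, for arbitrary independent leader payoffs with densities at most $\phi$, a dimension-free linear bound holds in $n\times n$ games up to the sharp threshold $\phi\Delta\sim\sqrt{2\ln n/(3n)}$. A perturbed zero-sum security game violates it beyond that threshold.

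## 1 Introduction

In a finite Stackelberg game, a leader announces a mixed strategy and a follower plays a best reply to it. The Strong Stackelberg Equilibrium (SSE) assumes that an indifferent follower does what is best for the leader. This convention allows the equilibrium to be computed by linear programming [4]. Von Stengel and Zamir [14] showed that in generic games it does not affect the value the leader can approach.

The convention does affect what happens at the optimal commitment itself. Muthukumar and Sahai [9] showed, for two leader actions, that a payoff discontinuity at a mixed commitment causes a persistent loss when the follower sees only finitely many samples. Rahman et al. [11] report large payoff differences between tied replies in security games. Yu [15] studies the corresponding difference in bilevel problems, and Gan et al. [7] study commitments that are protected against nearly optimal replies.

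Bulinski, White and Nguyen [3] proved that this fragility is generic: for almost all leader payoffs, an impure SSE has a positive gap. They also bounded the probability that this gap is small when the leader's payoffs are uniform. As far as we know, theirs is the only such bound. Its constant depends on the size of the game, and its proof gives a nontrivial estimate in some large games only for exponentially small gaps. We determine how far the bound can be improved.

**Main results.** Theorem 2.3 treats the model of [3], in which the leader's payoffs are uniform on $[-W,W]$. With at least $50$ leader actions and $\Delta\le W$, the worst-case probability of an impure SSE with gap at most $\Delta$ is exactly $\Delta/(2W)$. For every number of leader actions it is at most seven times that quantity. For sufficiently many leader actions we also give the exact answer for $\Delta>W$. Theorem 2.4 gives, in the same model and for $\Delta\le W$, a dimension-free bound conditional on impurity, however unlikely impurity is.

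**Perturbed games.** Theorem 2.5 treats independent leader payoffs with densities at most $\phi$, which includes uniform and Gaussian perturbations of any given leader matrix. The bound remains dimension-free if the payoffs within each row are identically distributed. Without this assumption, the best constant $C$ in a bound $C\phi\Delta$ for $n\times n$ games is $(1+o(1))\sqrt{3n/(2\ln n)}$.

**Methods and related work.** Small-gap estimates for random objectives go back to the isolation lemma [8] and the winner gap of Beier and Vöcking [2]. Those bounds grow with the number of random coefficients. Like those arguments, ours exposes the randomness in stages, here using the best-reply regions of [4, 14]. The exact constant comes from Efron's monotonicity theorem [5] and a compensation argument. A low equilibrium value makes small gaps more likely, but it also makes the equilibrium more likely to be pure. With enough leader actions, the second effect outweighs the first. For perturbed games we combine the inequalities of Rogozin [12] and Ball [1], an idea we take from Rudelson and Vershynin [13].

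## 2 Background and statement of new results

### 2.1 Basic setup: commitments and their gap

The leader has $N\ge2$ actions (rows) and the follower has $M\ge2$ actions (columns). Their payoff matrices are $A$ and $B$, with columns $A_j$ and $B_j$. Let $X\subset\mathbb R^N$ be the simplex of mixed leader strategies, with vertices $e_1,\dots,e_N$. The best-reply region of column $j$ is the polytope
$$X(j)=\{x\in X: x\cdot B_j\ge x\cdot B_k\text{ for all }k\}.$$
Columns with empty regions play no role and are ignored. The SSE value is
$$\mathcal H=\max_j\max_{x\in X(j)}x\cdot A_j .$$

Throughout, $B$ is fixed and the entries of $A$ are independent random variables with densities. The maximum is then almost surely attained by a unique pair $(x^*,j^*)$; see Lemma 4.1. We write $\mathcal I$ for the event that $x^*$ is **impure**, that is, not a vertex of $X$.

**Definition 2.1** (Definition 2.4 of [3]). The **gap** of the SSE is
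$$G=\max\{\mathcal H-x^*\cdot A_k : x^*\in X(k)\}.$$

Allowing mixed replies changes neither $\mathcal H$ nor $G$.

### 2.2 Background: the known bound

**Theorem 2.2** (Theorem 2.8 of [3]). *If the entries of $A$ are uniform on $[-W,W]$, then $\Pr(\mathcal I,\ G\le\Delta)\le C(N,M)\,\Delta/W$, where $C(N,M)$ depends only on $N$ and $M$.*

The proof in [3] takes a union bound over the extreme points of all the regions $X(j)$. When $B$ is the identity matrix there are $2^N-1$ such points, namely the uniform distributions on the nonempty sets of rows.

### 2.3 The exact bound for uniform payoffs

For entries of $A$ uniform on $[-W,W]$, define
$$p_N(\delta)=\sup_{M,\,B}\ \Pr(\mathcal I,\ G\le 2W\delta),\qquad 0\le\delta\le1 .$$
By scaling, this does not depend on $W$. Let $F_s$ be the distribution function of the mean of $s$ independent uniform variables on $[0,1]$, and put
$$\Phi_N(\delta)=\begin{cases}\delta,&0\le\delta\le\frac12,\\[2pt] \displaystyle\max_{2\le s\le N}F_s(\delta)^{s-1},&\delta\ge\frac12.\end{cases}$$
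The two formulas agree at $\delta=\frac12$.

**Theorem 2.3.**

1. *For every $N\ge2$ and $\delta\in[0,1]$, we have $\Phi_N(\delta)\le p_N(\delta)\le7\delta$.*
2. *If $N\ge50$ and $\delta\le\frac12$, then $p_N(\delta)=\delta$.*
3. *There is an absolute constant $N_0$ such that $p_N=\Phi_N$ on all of $[0,1]$ for every $N\ge N_0$.*

For fixed $\delta>\frac12$, Hoeffding's inequality gives $\Phi_N(\delta)\ge1-Ne^{-2N(\delta-1/2)^2}\to1$. So in the limit of many leader actions, the worst-case probability rises linearly to $\frac12$ at $\Delta=W$ and then jumps to $1$. Some restriction on $N$ is needed in parts 2 and 3, because $p_2(\frac12)>\frac12$ (Example 3.1).

The authors of [3] point out that their theorem gives only an alternative: with high probability, the equilibrium is pure or its gap is large. This leaves open the possibility that for some followers impure equilibria are rare and typically have tiny gaps. Our next theorem rules that out.

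**Theorem 2.4.** *There is an absolute constant $C$ with the following property. Let the entries of $A$ be uniform on $[-W,W]$, and let $B$ be any matrix for which $\Pr(\mathcal I)>0$. Then for $0\le\Delta\le W$,*
$$\Pr(G\le\Delta\mid\mathcal I)\le\Big(1+\frac{C\ln N}{\sqrt N}\Big)\frac{\Delta}{2W}.$$

By Theorem 2.3(1), the factor in parentheses cannot be replaced by a number less than $1$.

### 2.4 Quantifying the gap in perturbed games

Put
$$\delta_n=\sqrt{\frac{2\ln n}{3n}} .$$

**Theorem 2.5.** *Let the entries of $A$ be independent with densities at most $\phi$, let $B$ be arbitrary, and let $n=\min(N,M)$. Fix $\varepsilon\in(0,1)$.*

1. *If the law of $A_{ij}$ depends only on $i$, then $\Pr(\mathcal I,\ G\le\Delta)\le C\phi\Delta$ for all $\Delta>0$, where $C$ is an absolute constant.*
2. *In general, $\Pr(\mathcal I,\ G\le\Delta)\le C_\varepsilon\phi\Delta$ whenever $0<\phi\Delta\le(1-\varepsilon)\delta_n$, where $C_\varepsilon$ depends only on $\varepsilon$.*
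3. *There are $n\times n$ zero-sum games such that, after independent uniform noise of density $\phi$ is added to the leader's payoffs,*
$$\Pr\big(\mathcal I,\ \phi G\le(1+\varepsilon)\delta_n\big)\to1\qquad\text{as }n\to\infty .$$

Part 2 bounds the ratio $\Pr(\mathcal I,\ G\le\Delta)/(\phi\Delta)$ by $\max\{C_\varepsilon,\,1/((1-\varepsilon)\delta_n)\}$ for every $\Delta>0$. Together with part 3, this shows that the supremum of the ratio for $n\times n$ games is $(1+o(1))/\delta_n$, as stated in the introduction.

## 3 An example illustrating Theorem 2.3

We first fix notation for uniform payoffs. Scale so that $W=\frac12$, and hence $\Delta=\delta$. The **losses** $U_{ij}=\frac12-A_{ij}$ are uniform on $[0,1]$. Put
$$T_j=\min_{x\in X(j)}x\cdot U_j,\qquad T=\min_jT_j=\tfrac12-\mathcal H .$$
The $T_j$ are independent, since they depend on different columns.

For a probability vector $x$, let $Y_x$ be the $x$-weighted mean of independent uniform variables on $[0,1]$, and let $F_x$ be its distribution function. For $0\le t<1$ define
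$$\rho_x(t,\delta)=\Pr(Y_x\le t+\delta\mid Y_x>t).$$
Note that $\rho_x(t,\delta)\le F_x(t+\delta)$.

**Example 3.1.** Let $N=2$, and let $r$ be the probability of the first row. Choose breakpoints $0<r_1<\dots<r_{m+1}<1$. Give column $j\in\{0,\dots,m+1\}$ the follower payoff $\sum_{k=1}^j(r-r_k)$. The best-reply regions are then the consecutive intervals cut out by the breakpoints.

Keep $m\ge3$ fixed and let all the breakpoints tend to one point $\bar r\in(0,1)$. Write $x=(\bar r,1-\bar r)$. Then $T_j\to x\cdot U_j$ for $1\le j\le m$. For each of the two end columns, $T_j$ tends to the minimum of $x\cdot U_j$ and one entry of $U_j$. This minimum exceeds $t$ with probability at least $1-t-F_x(t)$.

Suppose that the smallest of all these limits belongs to a column $j$ with $2\le j\le m-1$. Eventually $x^*$ is an endpoint of $X(j)$, and the sign of $U_{1j}-U_{2j}$ decides which one. The other best reply is the corresponding neighbour $k=j\pm1$, and $G\to x\cdot U_k-x\cdot U_j$. With $Y=\min_{1\le j\le m}x\cdot U_j$, Fatou's lemma gives
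$$p_2(\delta)\ge\Big(1-\frac2m\Big)\,\mathbb E\Big[\rho_x(Y,\delta)\,\big(1-Y-F_x(Y)\big)_+^2\Big].\tag{1}$$
Letting $m\to\infty$ gives $p_2(\delta)\ge F_x(\delta)$. Letting $\bar r\to0$ then gives $p_2(\delta)\ge\delta$.

The two factors inside the expectation show the competing effects mentioned in the introduction. Take $\bar r=\delta=\frac12$. Then $F_x(t)=2t^2$ for $t\le\frac12$, and $\rho_x(t,\frac12)=\frac12+2t+O(t^2)$. The second factor is $1-2t+O(t^2)$, so the product is $\frac12+t+O(t^2)$. Since $\Pr(Y>t)=(1-F_x(t))^m$, we have $\mathbb EY=\Theta(m^{-1/2})$ and $\mathbb EY^2=O(1/m)$. Hence the right side of (1) exceeds $\frac12$ for large $m$, and $p_2(\frac12)>\frac12$.

## 4 Proof of the upper bounds in Theorem 2.3

The density of $Y_x$ is log-concave and symmetric about $\frac12$. In particular it is unimodal, and $1-F_x$ is log-concave. We use four classical results, in which $s$ is the size of the support of $x$.

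- **Efron [5].** If $\xi_1,\dots,\xi_s$ are independent with log-concave densities, and $\psi$ is bounded and nondecreasing in each variable, then $\mathbb E[\psi(\xi_1,\dots,\xi_s)\mid\sum_i\xi_i=y]$ is nondecreasing in $y$.
- **Proschan [10].** Among weighted means of independent copies of a symmetric log-concave variable, the equally weighted mean gives the most mass to every centred interval. Thus $F_x(y)\le F_s(y)$ for $y\ge\frac12$.
- **Ball [1].** Hyperplane sections of the unit cube have volume at most $\sqrt2$. Thus the density of $Y_x$ is at most $\sqrt2/\|x\|_2\le\sqrt{2s}$.
- **Cramér's moderate deviation theorem [6, Section XVI.7].** For each fixed $c>0$,
$$1-F_s\Big(\tfrac12+c\sqrt{(\ln s)/s}\Big)=s^{-6c^2+o(1)}\qquad(s\to\infty).\tag{2}$$

The first lemma holds for any independent payoffs with densities. Its uniqueness statement follows the proof of Lemma 5.1 of [3]. Its second statement is the standard count of tight constraints at a vertex.

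**Lemma 4.1.** *Almost surely, each $x\cdot A_j$ has a unique maximizer $x^j$ on $X(j)$, this maximizer is an extreme point, and the values $x^j\cdot A_j$ are distinct. An extreme point of $X(j)$ with support of size $s$ has at least $s$ pure best replies.*

*Proof.* The finitely many linear forms $A\mapsto x\cdot A_j$, with $x$ extreme in $X(j)$, are distinct. They therefore almost surely take distinct values, which gives the first statement.

Suppose that $x\in X(j)$ has support of size $s$ and at most $s-1$ best replies. Consider vectors $v$ supported on the support of $x$ such that $\sum_iv_i=0$ and $v\cdot(B_j-B_k)=0$ for every other best reply $k$. These are at most $s-1$ homogeneous equations in $s$ unknowns, so there is a solution $v\ne0$. Then $x\pm\eta v\in X(j)$ for small $\eta>0$, and $x$ is not extreme. ∎

Let $s^*$ be the size of the support of $x^*$. Define
$$K_j(t)=\{u\in[0,1]^N: x\cdot u>t\text{ for all }x\in X(j)\},$$
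so that $T_j>t$ exactly when $U_j\in K_j(t)$. This set contains $(t,1]^N$, and its indicator is nondecreasing in each coordinate on the cube.

**Lemma 4.2.** *Conditional on $j^*$ and $U_{j^*}$, the other columns $U_k$ are independent and uniform on the sets $K_k(T)$. Moreover,*
$$\Pr(G\le\delta\mid j^*,U_{j^*})\le\rho_{x^*}(T,\delta)^{s^*-1}.$$

*Proof.* Fix $U_j$, which determines $x=x^j$ and $t=T_j$. Up to a null set, the event $j^*=j$ is the product event that $U_k\in K_k(t)$ for all $k\neq j$. This proves the first statement.

Let $k\ne j$ be a best reply to $x$. Then $U_k\in K_k(t)$ implies $x\cdot U_k>t$. The function
$$y\mapsto\Pr\big(U_k\in K_k(t)\mid x\cdot U_k=y\big)$$
is nondecreasing. This follows from Efron's theorem, applied to the variables $x_iU_{ik}$ with $x_i>0$ after integrating out the other coordinates.

So the law of $x\cdot U_k$ given $U_k\in K_k(t)$ is the law of $Y_x$ given $Y_x>t$, reweighted by a nondecreasing function. Such a reweighting cannot increase the probability of being at most $t+\delta$. That probability is therefore at most $\rho_x(t,\delta)$.

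The event $G\le\delta$ requires $x\cdot U_k\le t+\delta$ for every such $k$. By Lemma 4.1 there are at least $s^*-1$ of them, and they are conditionally independent. ∎

We next estimate the right side. Let $h_k=1+\frac12+\dots+\frac1k$, and put
$$\beta_N=1+\frac N{h_{N-1}},\qquad a_N=\max\{2\sqrt{2N},\,2\beta_N\}.$$

**Lemma 4.3.** *Let $x$ have support of size $s$, where $2\le s\le N$. Let $0\le t<1$ and $0\le\delta\le\frac12$, and put $q=\rho_x(t,\delta)^{s-1}$. Then:*

- *(a) $q\le\delta\max\{1/(1-2t),\ 1+2\sqrt{2N}\,t\}$ if $t<\frac12$;*
- *(b) $q\le\beta_N\,\delta/(1-t)$;*
- *(c) $q\le\delta\,\big(1+a_N\,t/(1-t)\big)$.*

*Proof.* Write $\rho=\rho_x(t,\delta)$, and note that $q\le\rho$.

(a) Suppose first that $t+\delta\le\frac12$. By symmetry and unimodality, the law of $Y_x$ is a mixture of uniform laws on intervals $[\alpha,1-\alpha]$ with $0\le\alpha<\frac12$. For one such law, the conditional probability of $(t,t+\delta]$ given $(t,1]$ is
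$$\frac{\delta}{1-\alpha-t}\quad\text{if }\alpha\le t,\qquad\qquad\frac{(t+\delta-\alpha)_+}{1-2\alpha}\quad\text{if }\alpha\ge t.$$
Both expressions are largest at $\alpha=t$. Hence $\rho\le\delta/(1-2t)$.

If $\frac12-t\le\delta\le\frac12$, Ball's bound gives
$$\rho\le F_x(t+\delta)\le\tfrac12+\sqrt{2N}\,\big(t+\delta-\tfrac12\big).$$
The right side is affine in $\delta$. It equals $\delta/(1-2t)$ at $\delta=\frac12-t$, and it equals $\delta(1+2\sqrt{2N}\,t)$ at $\delta=\frac12$. This proves (a).

(b) Put $\lambda=\delta/(1-t)$. We may assume $\lambda<1$. Apply the map $u\mapsto1-(1-\lambda)(1-u)$ to each of the $s$ coordinates in the support. It sends $\{Y_x>t\}$ into $\{Y_x>t+\delta\}$, so $1-\rho\ge(1-\lambda)^s$. Therefore
$$h_{s-1}\,q\le\sum_{k=1}^{s-1}\frac{\rho^k}k\le-\ln(1-\rho)\le\frac{s\lambda}{1-\lambda}.$$
It follows that $q=\lambda q+(1-\lambda)q\le\lambda(1+s/h_{s-1})$. Finally, $s/h_{s-1}$ is nondecreasing for $s\ge2$.

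(c) Write $a=a_N$ and $t_0=(a-2)/(2a-2)<\frac12$. For $t\le t_0$ we have $1/(1-2t)\le1+at/(1-t)$, so (a) gives the claim. For $t\ge t_0$ we have
$$1+\frac{at}{1-t}=\frac{1+(a-1)t}{1-t}\ge\frac{a/2}{1-t},$$
so (b) gives the claim. ∎

The bound in (c) exceeds $\delta$ by a multiple of $t/(1-t)$. The following proposition, which is the main tool, lets us charge this excess to the event that the equilibrium is pure.

**Proposition 4.4.** *For every $B$,*
$$(N-1)\,\mathbb E\Big[\frac T{1-T}\Big]\le\min\{1,\ 2\Pr(\mathcal I^c)\}.$$

*Proof.* Let $S_j(t)=\Pr(T_j>t)$ and $S(t)=\prod_jS_j(t)=\Pr(T>t)$. Choose a best reply $b(i)$ to each row $i$, and let $n_j$ be the number of rows with $b(i)=j$.

We claim that $w(t)=S(t)/(1-t)^N$ is nonincreasing on $[0,1)$. Let $t<t'<1$ and $u\in K_j(t')$. For each $i$ with $b(i)=j$ we have $u_i>t'$, because $e_i\in X(j)$. Replace each such coordinate by
$$1-\frac{1-t}{1-t'}\,(1-u_i).$$
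This lowers the coordinate by at most $t'-t$, so the new vector lies in $K_j(t)$. Comparing volumes gives $S_j(t)\ge\big(\frac{1-t}{1-t'}\big)^{n_j}S_j(t')$. Multiplying over $j$ proves the claim.

Let $\mu$ be the probability measure $(N-1)(1-t)^{N-2}\,dt$ on $[0,1]$. Since $w(0)=1$,
$$(N-1)\,\mathbb E\Big[\frac T{1-T}\Big]=(N-1)\int_0^1\frac{S(t)}{(1-t)^2}\,dt=\int w\,d\mu\le1 .$$

Now fix a row $i$. If $U_{i,b(i)}$ is smaller than the other entries of its column, and smaller than $T_k$ for every $k\ne b(i)$, then $x^*=e_i$. This event has probability
$$\int_0^1(1-t)^{N-1}\prod_{k\ne b(i)}S_k(t)\,dt\ \ge\ \int_0^1(1-t)^{N-1}S(t)\,dt .$$
These $N$ events are disjoint. Both $w$ and $(1-t)^{N+1}$ are nonincreasing, so Chebyshev's integral inequality gives
$$\Pr(\mathcal I^c)\ge\frac N{N-1}\int(1-t)^{N+1}w\,d\mu\ge\frac N{N-1}\cdot\frac{N-1}{2N}\int w\,d\mu=\frac12\int w\,d\mu .\qquad∎$$

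For $\delta>\frac12$ we need one more estimate.

**Lemma 4.5.** *On $[\frac12,\infty)$, the function $\Phi_N$ is Lipschitz with constant $L_N=O(\sqrt{N\ln N})$.*

*Proof.* Let $f_s=F_s'$, $\bar F_s=1-F_s$ and $\theta=\sqrt{(\ln s)/s}$. It suffices to bound the derivative $(s-1)F_s^{s-2}f_s$ by $O(\sqrt{s\ln s})$. For each $s$ this derivative is bounded, so we may assume that $s$ is large.

Let $\frac12\le y\le\frac12+\theta$. The function $-\ln\bar F_s$ is nonnegative, increasing and convex, so by (2),
$$\frac{f_s(y)}{\bar F_s(y)}\le\frac{-\ln\bar F_s(\frac12+2\theta)}{\theta}=O(\sqrt{s\ln s}).$$
Also $(s-1)F_s^{s-2}\bar F_s\le1$, since it is a binomial probability. This gives the bound in this range.

For $y\ge\frac12+\theta$, unimodality and the last display bound the derivative by
$$s f_s(\tfrac12+\theta)=s\,\bar F_s(\tfrac12+\theta)\cdot O(\sqrt{s\ln s}),$$
which tends to $0$ by (2). ∎

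*Proof of the upper bounds in Theorem 2.3.* For $\delta\le\frac12$, Lemmas 4.2 and 4.3(c) give
$$\Pr(\mathcal I,\ G\le\delta)\le\delta\Big(\Pr(\mathcal I)+a_N\,\mathbb E\Big[\frac T{1-T}\Big]\Big).\tag{3}$$
For every $N\ge2$ we have $a_N\le6(N-1)$. By Proposition 4.4, the right side of (3) is then at most $7\delta$. The bound $7\delta$ is trivial for $\delta>\frac12$.

For $N\ge50$ we have $h_{N-1}>4.46$. Hence $2\beta_N\le2+0.449N\le(N-1)/2$, and also $2\sqrt{2N}\le(N-1)/2$. Thus $a_N\le(N-1)/2$. By Proposition 4.4, the right side of (3) is at most $\delta(\Pr(\mathcal I)+\Pr(\mathcal I^c))=\delta$.

Finally let $\delta\ge\frac12$, so that $\Phi_N(\delta)\ge\frac12$. For $x$ with support of size $s\ge2$, Proschan's theorem and Lemma 4.5 give
$$\rho_x(t,\delta)^{s-1}\le F_s(\delta+t)^{s-1}\le\Phi_N(\delta+t)\le\Phi_N(\delta)\Big(1+2L_N\frac t{1-t}\Big).$$
So (3) holds with the leading factor $\delta$ replaced by $\Phi_N(\delta)$ and with $a_N$ replaced by $2L_N$. For large $N$ we have $2L_N\le(N-1)/2$, and Proposition 4.4 gives the bound $\Phi_N(\delta)$. ∎

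## 5 Proof of Theorem 2.4

We must show that $T$ is still small after conditioning on $\mathcal I$. Call the entry $(i,j)$ a **pure candidate** if $e_i\in X(j)$, and let $D\ge N$ be the number of pure candidates. Then
$$\Pr(T>t)\le(1-t)^D.\tag{4}$$
The next lemma shows that impurity can be very unlikely only if $D$ is large, in which case (4) is correspondingly strong.

**Lemma 5.1.** *If $\Pr(\mathcal I)>0$, then $\Pr(\mathcal I)\ge N^{-6D/N}$.*

*Proof.* Suppose that some column $j$ is a best reply to every row. Then $B_j\ge B_k$ coordinatewise for all $k$. Each region $X(k)=\{x\in X:x\cdot(B_j-B_k)=0\}$ is then a face of $X$, so $\Pr(\mathcal I)=0$. Hence there is no such column.

Let $J$ be a smallest set of rows with no common best reply, and let $\sigma=|J|\ge2$. Every row has at least $\sigma-1$ best replies. Indeed, for each best reply $k$ to a given row, choose a row to which $k$ is not a best reply. The chosen rows and the given row together have no common best reply. Consequently
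$$D\ge N(\sigma-1)\ge N\sigma/2 .$$

Let $z$ be the uniform distribution on $J$, and let $j$ be a best reply to $z$. Choose $i\in J$ such that $(i,j)$ is not a pure candidate. Put $\tau=1/N\le\frac12$. Consider the event that
$$U_{lj}>\tau\ \text{ for all } l\in J\setminus\{i\},\qquad U_{ij}+\sum_{l\in J\setminus\{i\}}(U_{lj}-\tau)<\tau,$$
and that all the remaining pure candidates have loss greater than $\tau$.

On this event $z\cdot U_j<\tau$, while every pure candidate has loss greater than $\tau$. So $\mathcal I$ occurs. The displayed conditions describe a simplex of volume $\tau^\sigma/\sigma!$ inside $[0,1]^J$. Therefore
$$\Pr(\mathcal I)\ge\frac{\tau^\sigma}{\sigma!}(1-\tau)^D\ge N^{-2\sigma}\,4^{-D/N}\ge N^{-6D/N}.\qquad∎$$

*Proof of Theorem 2.4.* Put $Z=-\ln(1-T)\ge T$ and $\theta=6(\ln N)/N$. By (4) and Lemma 5.1,
$$\Pr(Z>\theta+y\mid\mathcal I)\le e^{-Dy}\le e^{-Ny}\qquad(y\ge0).$$
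So, given $\mathcal I$, the variable $Z$ is stochastically at most $\theta$ plus an exponential variable of rate $N$. It follows that $\mathbb E[T\mid\mathcal I]\le\theta+1/N$, and that
$$\mathbb E\big[e^Z\mathbf 1_{\{Z>1/4\}}\mid\mathcal I\big]\le\int_{1/4}^\infty e^z\,Ne^{-N(z-\theta)}\,dz\le2N^6e^{-(N-1)/4}.$$

Apply Lemma 4.3(a) when $T\le\frac14$, where $1/(1-2T)\le1+4T\le1+2\sqrt{2N}\,T$. Apply Lemma 4.3(b), with $\beta_N\le2N$, when $T>\frac14$. On $\mathcal I$ this gives
$$\rho_{x^*}(T,\delta)^{s^*-1}\le\delta\Big(1+2\sqrt{2N}\,T+2Ne^Z\mathbf 1_{\{Z>1/4\}}\Big).$$
The event $\mathcal I$ is determined by $j^*$ and $U_{j^*}$, so Lemma 4.2 yields
$$\Pr(G\le\delta\mid\mathcal I)\le\delta\Big(1+\frac{2\sqrt2\,(6\ln N+1)}{\sqrt N}+4N^7e^{-(N-1)/4}\Big).$$
This has the required form. ∎

## 6 Proof of the upper bounds in Theorem 2.5

Rescale $A$ so that $\phi=1$, and write $\delta$ for the rescaled $\Delta$. The following lemma replaces Lemma 4.2. It avoids losing a factor of $M$ for the choice of $j^*$.

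**Lemma 6.1.** *Let $s\ge2$, and let $\mathcal V\subset\mathbb R$ be a Borel set. Suppose that $\Pr(x\cdot A_k\in[v-\delta,v])\le Q$ for every column $k$, every $v\in\mathcal V$ and every $x\in X$ with support of size $s$. Then*
$$\Pr(s^*=s,\ \mathcal H\in\mathcal V,\ G\le\delta)\le s\,Q^{s-1}.$$

*Proof.* Put $V_j=x^j\cdot A_j$. When $x^j$ has support of size $s$, let $R_j$ consist of its first $s-1$ best replies other than $j$. These exist by Lemma 4.1, and $R_j$ depends only on $A_j$.

Let $E_j$ be the event that $x^j$ has support of size $s$, that $V_j\in\mathcal V$, and that $V_l<V_j$ for all $l\notin R_j\cup\{j\}$. If the event in the lemma occurs with $j^*=j$, then $E_j$ occurs and $x^j\cdot A_k\in[V_j-\delta,V_j]$ for all $k\in R_j$.

Given $A_j$, the columns in $R_j$ are independent of one another and of $E_j$. The probability in the lemma is therefore at most $Q^{s-1}\sum_j\Pr(E_j)$. On $E_j$, the value $V_j$ is among the $s$ largest of the almost surely distinct values $V_l$. So at most $s$ of the events $E_j$ occur at once, and $\sum_j\Pr(E_j)\le s$. ∎

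Rogozin's inequality [12] concerns independent variables whose densities are bounded by $m_1,m_2,\dots$. It states that the supremum of the density of their sum is largest when the $i$-th variable is uniform on an interval of length $1/m_i$.

Apply it to the variables $x_iA_{ik}$ with $x_i>0$, together with one further variable uniform on $[0,\delta]$. The density of this sum at $v$ is $\delta^{-1}\Pr(x\cdot A_k\in[v-\delta,v])$. So this probability is at most the largest mass that $Y_x$ gives to an interval of length $\delta$, and the centred interval attains that mass. The theorems of Proschan and Ball now give, for all $v$,
$$\Pr\big(x\cdot A_k\in[v-\delta,v]\big)\le Q_s:=2F_s\Big(\frac{1+\delta}2\Big)-1\le\delta\sqrt{2s}.\tag{5}$$

*Proof of parts 1 and 2 of Theorem 2.5.* We may assume that $\delta$ is smaller than a suitable constant, which depends on $\varepsilon$ in part 2. Otherwise the bounds are trivial for large enough $C$ and $C_\varepsilon$.

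Put $s_0=1/(8\delta^2)$. For $s\le s_0$ we have $Q_s\le\frac12$. By (5) and Lemma 6.1 with $\mathcal V=\mathbb R$,
$$\Pr(2\le s^*\le s_0,\ G\le\delta)\le\delta\sum_{s\ge2}s\sqrt{2s}\;2^{2-s}=O(\delta).$$
It remains to treat $s^*>s_0$.

*Part 1.* Let $\Gamma(v)=\prod_i\Pr(A_{i1}\le v)$ and $\mathcal V=\{v:\Gamma(v)\ge2\delta\}$. Choose a best reply $b(i)$ to each row. Then $\mathcal H\ge\max_iA_{i,b(i)}$, and this maximum has the continuous distribution function $\Gamma$. Hence $\Pr(\mathcal H\notin\mathcal V)\le2\delta$.

Fix $v\in\mathcal V$ and a column $k$. With probability $\Gamma(v)\ge2\delta$, all entries of $A_k$ are at most $v$. Given this event, the variables $v-A_{ik}$ are independent and nonnegative, with densities at most $1/(2\delta)$. They therefore stochastically dominate independent uniform variables on $[0,2\delta]$. So $v-x\cdot A_k>\delta$ with conditional probability at least $\frac12$.

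Thus Lemma 6.1 applies with $Q=1-\delta$. For $s>s_0$ we have $\delta>1/\sqrt{8s}$, and so
$$\Pr(s^*>s_0,\ G\le\delta)\le2\delta+\sum_{s>s_0}s\,e^{-(s-1)/\sqrt{8s}}=2\delta+O(1/s_0)=O(\delta).$$

*Part 2.* By Lemma 4.1, $s^*\le n$. The sequence $\delta_s$ is decreasing for $s\ge3$, so $\delta\le(1-\varepsilon)\delta_s$ whenever $s_0<s\le n$. Apply (2) with $c=(1-\varepsilon)/\sqrt6$. Provided that $s_0$ is large enough in terms of $\varepsilon$, it gives
$$1-Q_s\ge s^{-(1-\varepsilon)^2+o(1)}\ge s^{\varepsilon-1}.$$
By Lemma 6.1 with $\mathcal V=\mathbb R$,
$$\Pr(s^*>s_0,\ G\le\delta)\le\sum_{s>s_0}s\,e^{-s^\varepsilon/2}=O_\varepsilon(1/s_0)=O_\varepsilon(\delta).\qquad∎$$

## 7 Extremal examples

We now construct the games which show that Theorems 2.3 and 2.5 are sharp. The first construction extends Example 3.1. It uses the standard description of Voronoi cells by affine functions to place many small best-reply regions near a prescribed mixture.

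*Proof that $p_N\ge\Phi_N$.* We use the notation of Section 3. Fix $2\le s\le N$, a probability vector $z\in\mathbb R^s$ with positive coordinates, and $0<\eta<\min_iz_i$. Put $r=\eta/(2s)$, and let $P$ be the hyperplane of vectors in $\mathbb R^s$ whose coordinates sum to $1$.

The follower has one action for each of the following **sites** in $P$:

- $s$ *outer* sites $y_i=z+r(e_i-\frac1s\mathbf 1)$, for $1\le i\le s$;
- $m$ *inner* sites $y_{s+1},\dots,y_{s+m}$, each satisfying $\|y_j-z\|_\infty\le r/(4s)$.

Choose the inner sites one at a time, avoiding finitely many hyperplanes and spheres of $P$. In this way we ensure that any $s$ sites are affinely independent and that no $s+1$ sites lie on a sphere.

For $x\in X$ let $\pi(x)=(x_1,\dots,x_{s-1},\,x_s+\dots+x_N)$. Define the follower's payoff from action $j$ to be
$$2\,\pi(x)\cdot y_j-\|y_j\|_2^2 .$$
This is affine in $x$, so it is given by a matrix $B$. The best replies to $x$ are the sites nearest to $\pi(x)$. In particular there are at most $s$ of them.

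*The inner regions lie near $z$.* Suppose that $z+v\in P$ is at least as close to an inner site $z+a$ as it is to every outer site. Expanding the squared distances gives
$$2rv_i\le r^2+2\,v\cdot a\qquad\text{for all }i.$$
Put $\kappa=\max_iv_i$. Since $\sum_iv_i=0$, we have $\|v\|_1\le2s\kappa$, and hence $2\,v\cdot a\le r\kappa$. It follows that $\kappa\le r$ and $\|v\|_1\le\eta$.

In particular each inner site is a probability vector, so its region is nonempty. Moreover, for inner $j$ and $x\in X(j)$, all $s$ coordinates of $\pi(x)$ are positive, so $x$ is impure. If $x$ is also extreme in $X(j)$, its support has size at most $s$ by Lemma 4.1. Its nonzero coordinates are then exactly the coordinates of $\pi(x)$, and therefore
$$F_x(\delta)\ge F_z(\delta-\eta).\tag{6}$$

*The limit $m\to\infty$.* For each inner $j$ we have $T\le\max_iU_{ij}$, so $T\to0$ in probability. For every $t>0$, the probability that $j^*$ is outer is at most $\Pr(T>t)+sNt$. Hence $j^*$ is inner with probability tending to $1$.

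Condition on an inner $j^*$ and on $U_{j^*}$. By Lemma 4.2, the columns of the at most $s-1$ other best replies are independent and uniform on the sets $K_k(T)$. Each of these sets has volume at least $1-NT$. By (6), each such column satisfies $x^*\cdot U_k\le\delta$ with probability at least $F_z(\delta-\eta)-NT$. If they all do, then $G\le\delta$.

Letting $m\to\infty$ and then $\eta\to0$, we obtain
$$p_N(\delta)\ge F_z(\delta)^{s-1}.$$
Taking $s=2$ and $z\to(1,0)$ gives $p_N(\delta)\ge\delta$. Taking $z$ uniform gives $p_N(\delta)\ge F_s(\delta)^{s-1}$. This completes the proof of Theorem 2.3. ∎

*Proof of part 3 of Theorem 2.5.* Put $W=1/(2\phi)$. The leader guards one of $n$ targets and the follower attacks one. The follower pays the leader $3nW$ if the targets coincide, and nothing otherwise. After perturbation,
$$B_{ij}=-3nW\,\mathbf 1_{\{i=j\}},\qquad A_{ij}=3nW\,\mathbf 1_{\{i=j\}}+\xi_{ij},$$
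where the $\xi_{ij}$ are independent and uniform on $[-W,W]$.

Let $z$ be the uniform distribution on the targets. The region $X(j)$ consists of those $x$ with $x_j=\min_ix_i$. Every such $x$ can be written as the convex combination
$$x=nx_j\,z+\sum_{i\ne j}(x_i-x_j)\,e_i .$$
Against column $j$, the strategy $z$ pays the leader at least $2W$, while each $e_i$ with $i\neq j$ pays at most $W$. So $x^*=z$, which is impure, and every column is a best reply to it.

The gap is therefore the difference between the largest and smallest column means of $\xi$. If $\phi G>(1+\varepsilon)\delta_n$, then some column mean has absolute value greater than $(1+\varepsilon)\delta_nW$. By (2) with $c=(1+\varepsilon)/\sqrt6$, this has probability at most
$$2n\cdot n^{-(1+\varepsilon)^2+o(1)}\to0 .\qquad∎$$

## 8 Conclusion

The dependence on the size of the game in the quantitative theorem of Bulinski, White and Nguyen can be removed. For uniform leader payoffs, at least $50$ leader actions and $\Delta\le W$, the best bound valid for all followers is exactly $\Delta/(2W)$. Asymptotically in the number of leader actions, the same bound holds conditional on impurity. In this model the gap at an impure optimal commitment is thus typically a constant fraction of the whole payoff range. Perturbations of a given game can behave differently: in a perturbed $n\times n$ zero-sum security game, the gap is only $O(\sqrt{(\ln n)/n})$ times the noise level, and no smaller order is possible. We have not determined $p_N$ exactly for small $N$, and we have not optimized the thresholds $50$ and $N_0$.
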